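\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
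\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{target}[theorem]{Problem}

\begin{document}

\title{Limits of certified machine learning: Well-posedness and growth bounds of linear hyperbolic systems are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semigroup-based error certificates for physics-informed neural networks require constants $M$ and $\omega$ with $\|\cS(t)\|\le M\me^{\omega t}$, and it has been proposed to obtain them from a discretization. We prove that no algorithm can supply them in general. This already holds for a bounded number of advection equations on the unit square, with constant rational velocities and constant rational reflection matrices. Firstly, it is undecidable whether such a system generates a strongly continuous semigroup on $L^2$. Hence no effective analogue of the Kreiss--Lopatinskii condition characterizes this property in a domain with a corner. Secondly, among the well-posed systems, $M$ has no computable upper bound. Thirdly, among the contractive systems, it is undecidable whether $\|\cS(1)\|\le 1/2$ or $\|\cS(t)\|=1$ for all $t$.
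\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \cite{RaiPK19} approximate the solution of a partial differential equation (PDE) by making its residuals small. A growing literature turns these residuals into guaranteed error bounds \cite{HilU22,ErnRU25,MukFDL26}. Every such bound contains a stability constant of the PDE. Can this constant be computed from the equation?

For linear evolution equations, Hillebrecht and Unger \cite{HilU22} derived a certificate in terms of the constants in the semigroup estimate $\|\cS(t)\|\le M\me^{\omega t}$. They left the determination of $M$ and $\omega$ open and suggested using finite-element discretizations. In \cite{HilU25}, they proved that limits of the constants of convergent discretizations yield valid constants. We show that this approach cannot be completed to an algorithm with guaranteed output, and that no other approach can. The obstruction occurs for systems of advection equations with constant coefficients on a square. For these systems, even the existence of the semigroup is undecidable.

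Known positive results assume the information in question. Semigroups on Hilbert spaces can be computed with error control when $M$ and $\omega$ are given \cite{Col22}, and symmetric hyperbolic systems can be solved computably under dissipative boundary conditions \cite{SelS17}. It is also known that particular discretizations fail to reproduce exponential decay \cite{BanIW91}. Our results concern all algorithms, and their input is a finite list of rational numbers.

Closest in subject is the theory of hyperbolic corner problems. In a half-space, strong well-posedness is characterized by the algebraic condition of Kreiss \cite{Kre70}. Osher \cite{Osh73} and Sarason and Smoller \cite{SarS74} found that imposing it on each side of a corner is insufficient, because rays can be reflected arbitrarily often in a short time. Sufficient conditions are available \cite{Osh73,HuaT14}, and the interaction of reflected waves is analyzed in \cite{Ben16}. Our first result shows that, for well-posedness in the semigroup sense, an effective necessary and sufficient condition does not exist.

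Undecidability is known for trajectories of mechanical and optical systems \cite{Moo90,ReiTY94}, for power series solutions of PDEs \cite{DenL84}, for boundedness of matrix products \cite{BloT00}, for stability of random walks in orthants \cite{Gam02}, and for spectral gaps of spin systems \cite{CubPW15}. To our knowledge, it has not been established for well-posedness or stability of linear hyperbolic boundary value problems. We borrow three ideas: storing counters in the prime factors of one integer \cite{Min67,Con72}, reversible computation \cite{Ben73,Mor96}, and testing divisibility by interference \cite{ClaD96}.

The new observation is that a corner combines these ideas. A reflected ray multiplies its distance from the corner by a rational number. The product of this distance and the frequency of the wave serves as an integer register, which interference can test for divisibility. At high frequency, any finite computation takes place near the corner in arbitrarily short time. The main analytical task is to control all other waves, for which the register is not an integer. The results do not depend on PINNs and apply to every surrogate model that is certified through the norms of its residuals.

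\paragraph*{Notation}
Vectors are bold, operators are calligraphic, and $\cI$ is the identity. We let $\N=\{0,1,\dots\}$ and call the square of a nonzero rational number a \emph{rational square}. Unmarked norms are Euclidean norms, $L^2$ norms, or the induced operator norms. Function spaces are complex, which does not affect the norms of real operators. For a function $\bg(t,x)$ with $t>0$ and $x\in(0,1)$, we write $\|\bg\|_t$ for its norm in $L^2((0,t)\times(0,1))$. We fix a standard numbering of Turing machines and refer to \cite{Soa87} for computability theory.

\section{Problem description}

On $\Omega=(0,1)^2$, we consider the boundary and initial value problem (BIVP) for $\bu=(u_1,\dots,u_N)$,
\begin{equation}\label{eq:bivp}
\left\{\quad
\begin{aligned}
\partial_tu_i+\bc_i\cdot\nabla u_i&=0 &&\text{in }(0,\infty)\times\Omega,\quad i=1,\dots,N,\\
\bu&=\bu_0&&\text{in }\{t=0\}\times\Omega,\\
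\bu^{\mathrm{in}}&=K_\Gamma\,\bu^{\mathrm{out}}&&\text{on each side }\Gamma\text{ of }\Omega .
\end{aligned}\right.
\end{equation}
On a side with outer normal $\boldsymbol\nu$, the vector $\bu^{\mathrm{in}}$ collects the components with $\bc_i\cdot\boldsymbol\nu<0$, and $\bu^{\mathrm{out}}$ collects the others.

\begin{definition}
An \emph{advection system} is a BIVP \eqref{eq:bivp} with constant velocities $\bc_i\in(\Q\setminus\{0\})^2$ and constant rational matrices $K_\Gamma$.
\end{definition}

We work in $X=L^2(\Omega)^N$. If $u_i$ and $\bc_i\cdot\nabla u_i$ lie in $L^2(\Omega)$, then $u_i$ is absolutely continuous on almost every chord parallel to $\bc_i$. Its boundary values are thus defined almost everywhere, and we set
\[
(\cA\bu)_i=-\bc_i\cdot\nabla u_i,\qquad
D(\cA)=\{\bu\in X\mid \cA\bu\in X,\ \bu^{\mathrm{in}}=K_\Gamma\bu^{\mathrm{out}}\text{ a.e. on each side}\}.
\]
We call the system \emph{well-posed} if $\cA$ generates a strongly continuous semigroup $\{\cS(t)\}_{t\ge0}$. Then
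\begin{equation}\label{eq:growth}
\|\cS(t)\|\le M\me^{\omega t}\qquad\text{for all }t\ge0
\end{equation}
with some $M$ and $\omega$. The infimum $\omega_0$ of the possible $\omega$ is the growth bound.

Suppose that an approximation $\hat\bu$ satisfies the boundary conditions, $\|\hat\bu(0)-\bu_0\|\le\zeta_0$, and $\|\partial_t\hat\bu-\cA\hat\bu\|\le\zeta(t)$. The certificate of \cite{HilU22} is
\begin{equation}\label{eq:cert}
\|\hat\bu(t)-\bu(t)\|\le M\me^{\omega t}\zeta_0+\int_0^tM\me^{\omega(t-s)}\zeta(s)\md s .
\end{equation}
To use it, one has to know that the semigroup exists and to find a pair $(M,\omega)$. For long time intervals, one also wants $\omega<0$ whenever this is possible. This leads to three tasks.

\begin{target}\label{prob}
Find algorithms that take the coefficients of an advection system as input and
\begin{enumerate}
\item[(P1)] decide whether the system is well-posed;
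\item[(P2)] return some pair $(M,\omega)$ satisfying \eqref{eq:growth}, provided that the system is well-posed;
\item[(P3)] terminate if and only if $\omega_0<0$, provided that $\cA$ generates a contraction semigroup.
\end{enumerate}
\end{target}

No sharpness is required in (P2), and (P3) only asks to confirm stability when it holds.

\begin{remark}
On a half-plane, each ray is reflected at most once. Every side of \eqref{eq:bivp}, taken alone, therefore gives a well-posed problem with explicit constants. The same holds on an interval, where the speeds bound the number of reflections per unit time. Dimension two is thus the first in which (P1) and (P2) can fail.
\end{remark}

\section{Limits of error estimation}

The following theorem is our main result. We prove it in Sections~\ref{sec:method} and~\ref{sec:examples}.

\begin{theorem}\label{thm:main}
There are a number $N_0$ and an algorithm that assigns to every Turing machine three advection systems, each with at most $N_0$ equations, such that the following holds.
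\begin{enumerate}
\item[(i)] The first system is well-posed if and only if there is an input on which the machine does not halt.
\item[(ii)] The second system is always well-posed, and its semigroup is bounded. If the machine halts on input $0$ after $T$ steps, then every pair $(M,\omega)$ in \eqref{eq:growth} satisfies $M^2\ge T/5$.
\item[(iii)] The third system always generates a contraction semigroup. If the machine halts on input $0$, then $\|\cS(t)\|=1$ for all $t\ge0$. Otherwise, $\|\cS(1)\|\le1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
None of the tasks in Problem~\ref{prob} can be solved, even for $N\le N_0$. Moreover:
\begin{enumerate}
\item[(a)] No algorithm produces, for every advection system, a sequence of answers to (P1) that is eventually correct.
\item[(b)] Fix $t_f>0$. No algorithm returns, for every well-posed system, a number $\varepsilon$ that bounds the error on $[0,t_f]$ of all approximations with $\zeta_0=1$ and $\zeta=0$.
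\item[(c)] No algorithm produces, for every contractive system, a sequence of upper bounds for $\omega_0$ that converges to $\omega_0$.
\item[(d)] If the axioms of set theory (ZFC) are consistent, then there is an exponentially stable advection system whose exponential stability cannot be proved from them.
\end{enumerate}
\end{corollary}

\begin{proof}
The set of machines that halt on every input is $\Pi^0_2$-complete. By the limit lemma, its indicator function is not the pointwise limit of a computable sequence \cite{Soa87}. Thus (i) gives (a) and excludes (P1).

Given $M$ for the second system, we could decide the halting problem by running the machine for $\lceil5M^2\rceil$ steps. This excludes (P2). For (b), take $\bu_0=0$ and $\hat\bu(t)=\cS(t)\bv$ with $\bv\in D(\cA)$ and $\|\bv\|\le1$. We obtain $\varepsilon\ge\sup_{t\le t_f}\|\cS(t)\|$, so the pair $(\varepsilon,t_f^{-1}\log\varepsilon)$ satisfies \eqref{eq:growth}, and the same argument applies.

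By (iii), an algorithm for (P3) would enumerate the machines that do not halt on input $0$, which is impossible. An algorithm as in (c) would solve (P3) by waiting for a negative bound. For (d), apply (iii) to a machine that searches for a contradiction in ZFC and use G\"odel's second incompleteness theorem.
\end{proof}

\begin{remark}
Part (i) turns open questions of arithmetic into questions of well-posedness. For example, it yields an advection system that is ill-posed if and only if the Collatz conjecture is true.
\end{remark}

\section{Methodology: Advection networks}\label{sec:method}

We first introduce a class of automata acting on one integer and realize them as advection systems. We then bound the resulting semigroups from above and from below in terms of the runs of the automaton.

\subsection{Multiplier automata}

\begin{definition}\label{def:aut}
A \emph{multiplier automaton} consists of
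\begin{itemize}
\item a finite set $Q$ of states, with an entry state $\iota$ and a marked state $o\ne\iota$;
\item a positive integer $m$ such that $2m$ is a square;
\item for each positive divisor $d$ of $m$, an injective map $\pi_d$ from a subset of $Q$ to $Q\setminus\{\iota\}$, where $\pi_m$ is nowhere defined;
\item for each $q\in Q$, a rational square $r_q$.
\end{itemize}
The \emph{successor} of a configuration $(q,n)\in Q\times\Z$ is $(q',r_{q'}n)$ with $q'=\pi_{\gcd(n,m)}(q)$, provided that $q'$ is defined and $r_{q'}n\in\Z$.
\end{definition}

A \emph{run} is a finite sequence of successive configurations $(q_i,n_i)$, $0\le i\le I$. We let $\ell\le\infty$ be the supremum, over all runs, of the number of visits to $o$. Two kinds of runs with distinct configurations and positive $n_i$ will be needed. Such a run is \emph{complete} if $q_0=\iota$ and $\pi_{\gcd(n_I,m)}(q_I)$ is undefined. It is a \emph{cycle} if its first configuration is the successor of its last.

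A \emph{path} is a sequence of states $(q_0,\dots,q_I)$ with $q_{i+1}=\pi_{d_i}(q_i)$ for arbitrary divisors $d_i$. The automaton has \emph{short excursions} with constant $B$ if $\sum_ix_i\le B$ for every path that avoids $o$ and all numbers $x_i\in(0,1)$ with $x_{i+1}=r_{q_{i+1}}x_i$.

We identify $\pi_d$ with its matrix, whose entry $(q',q)$ is $1$ if $\pi_d(q)=q'$ and $0$ otherwise. With $H$ the largest numerator or denominator of the $r_q$, we set
\begin{equation}\label{eq:Lambda}
\kappa=40H^2,\qquad\Lambda=2(1+\kappa)(\ell+1).
\end{equation}

\subsection{Realization as a BIVP}

We refer to the components of \eqref{eq:bivp} as \emph{channels}. The \emph{amplitude} of a channel on a side is $|\bc_i\cdot\boldsymbol\nu|^{1/2}u_i$, so that its squared modulus is the energy flux. All inflows that are not specified below are zero. In particular, the top and right sides do not reflect.

\paragraph{Links}
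Let $r$ be a rational square and let $\theta>0$ be rational. We write $\theta=\theta_1+\dots+\theta_4$ as a sum of four rational squares. This is possible by Lagrange's theorem, since the identity $1=(3/5)^2+(4/5)^2$ lets us increase the number of nonzero terms. The \emph{link} $(r,\theta)$ consists of four channels with velocities
\[
\theta_1^{-1}(-1,1),\qquad\theta_2^{-1}(1,-1),\qquad\theta_3^{-1}(-1,1),\qquad\theta_4^{-1}(r,-1).
\]
The outgoing amplitudes of the first three channels, on the left, bottom, and left side respectively, are the incoming amplitudes of the next channel. A ray that starts at $(x,0)$ visits $(0,x)$, $(x,0)$, and $(0,x)$. It reaches $(rx,0)$ after time $\theta x$, unless $rx\ge1$, in which case it is lost. For zero initial data, the input amplitude $\varphi$ and the output amplitude $\psi$ on the bottom side satisfy
\begin{equation}\label{eq:link}
\psi(t+\theta x,rx)=r^{-1/2}\varphi(t,x),\qquad x,\,rx\in(0,1),
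\end{equation}
and $\psi$ vanishes elsewhere.

\paragraph{Divisibility test}
For $\xi\in\R$, define the unit vectors
\[
\bz(\xi)=(2m)^{-1/2}\big(\me^{-2\pi\mi j\xi/m}\big)_{j=0}^{2m-1},\qquad\be=\bz(0)\in\Q^{2m}.
\]
The vectors $\bz(n)$, $n\in\Z/m\Z$, form an orthonormal basis of the $m$-periodic vectors in $\C^{2m}$. Let $\Pi_d$ be the orthogonal projection onto the span of those with $\gcd(n,m)=d$. Its entries are Ramanujan sums divided by $2m$, so they are rational. Since the $\Pi_d$ are mutually orthogonal and $\|\pi_d\|\le1$, the matrix
\[
G=\sum_{d\mid m}\pi_d\otimes\Pi_d
\]
is a rational contraction on $\C^Q\otimes\C^{2m}$.

\paragraph{Open network}
We use two layers of links, each indexed by $(q,j)$ with $q\in Q$ and $0\le j<2m$. Their parameters are
\[
\Big(1,\frac{j+1}{m}\Big)\ \text{ in the first layer},\qquad
\Big(r_q,\,3-\frac{j+1}{m}\Big)\ \text{ in the second layer}.
\]
An input $\bg(t,x)\in\C^Q$ enters the first layer as $\bg\otimes\be$. The outputs of the first layer are multiplied by $G$ and enter the second layer. One further channel, the \emph{feed}, has velocity $(-1,-1)$ and zero inflow. If $\psi_{q,j}$ are the outputs of the second layer, the output $\bff$ of the network is
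\[
f_q=\sum_je_j\psi_{q,j}\quad(q\ne\iota),\qquad f_\iota=\text{the amplitude of the feed on the bottom side}.
\]
The open network has no loops, so we can solve it channel by channel along characteristics, for any initial value in $L^2$ and any input that is locally square integrable in time. We write
\[
\bff=\cT\bg+\bb,
\]
where $\cT$ is linear and causal and $\bb$ is the response to $\bu_0$. Summing the energy balances of the channels and using that all couplings are contractions, we obtain
\begin{equation}\label{eq:energy}
\|\bu(t)\|^2+\|\cT\bg+\bb\|_t^2\le\|\bu_0\|^2+\|\bg\|_t^2 .
\end{equation}
An input at position $x$ reaches the output with a delay of at most $5x$. If the input vanishes after time $t_1\ge0$, then the state vanishes after time $t_1+5$.

\paragraph{Closed networks}
Imposing $\bg=\bff$ gives a BIVP whose operator we denote by $\cA$. A second BIVP, with operator $\cA^+$, has one more channel, the \emph{tap}. It has velocity $(1,1)$ and inflow $f_o$ on the bottom side, and it does not act on the other channels. All factors $|\bc_i\cdot\boldsymbol\nu|^{1/2}$ are rational. Hence both BIVPs are advection systems that can be computed from the automaton, and
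\begin{equation}\label{eq:count}
N\le16m|Q|+2 .
\end{equation}

\begin{proposition}\label{prop:gen}
The operators $\cA$ and $\cA^+$ have bounded inverses. On their domains, the $L^2$ norms of all boundary values are bounded by a multiple of the graph norm. The operator $\cA$ generates a contraction semigroup $\{\cS(t)\}_{t\ge0}$.
\end{proposition}

\begin{proof}
Consider $\cA\bu=\bv$. On each chord, the outgoing value is the incoming value plus an integral of $\bv$. These integrals are bounded in $L^2$ of the boundary by a multiple of $\|\bv\|$. The first layer does not change positions, and
\[
G(\bg\otimes\be)=(\pi_m\bg)\otimes\be=0 .
\]
Thus the stationary output $\bff$ depends only on $\bv$, whatever the measurable input $\bg$ is. The condition $\bg=\bff$ determines $\bg\in L^2$, and then all channels, uniquely and boundedly. The same argument applies to $\cA^+$.

For $\bu\in D(\cA)$, integration along chords shows that $2\operatorname{Re}\langle\cA\bu,\bu\rangle$ is the total incoming flux minus the total outgoing flux. Both are finite, and the difference is nonpositive because the couplings are contractions. Since $\cA$ is densely defined and its resolvent set contains small positive numbers, the Lumer--Phillips theorem \cite[Ch.~1]{Paz83} applies.
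\end{proof}

In particular, no additional condition at the corner is needed for these systems.

We next compute $\cT$ after the Fourier transform $\int\me^{-2\pi\mi\tau t}\bg(t,x)\md t$. By \eqref{eq:link}, a link contributes the phase $\me^{-2\pi\mi\theta\tau x}$. Hence $\cT$ acts at frequency $\tau$ as
\begin{equation}\label{eq:symbol}
(\cT_\tau\bg)_{q'}(r_{q'}x)=r_{q'}^{-1/2}\,\me^{-6\pi\mi\tau x}\sum_qW_{q'q}(\tau x)\,g_q(x),
\end{equation}
for $x,\,r_{q'}x\in(0,1)$, and the result vanishes elsewhere. Here
\[
W(\xi)=\sum_{d\mid m}w_d(\xi)\,\pi_d,\qquad w_d(\xi)=\|\Pi_d\bz(\xi)\|^2\ge0 .
\]
For an integer $n$, we have $W(n)=\pi_{\gcd(n,m)}$. Thus \eqref{eq:symbol} performs one step of the automaton whenever the \emph{register} $\xi=\tau x$ is an integer. The next lemma describes the other values.

\begin{lemma}\label{lem:weights}
Let $n$ be an integer nearest to $\xi\in\R$. Then
\[
\sum_{d}w_d(\xi)=1-\sin^2(\pi\xi),\qquad\sum_{d\ne\gcd(n,m)}w_d(\xi)\le40\sin^2(\pi\xi).
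\]
In particular, all row and column sums of $W(\xi)$ are at most $1$.
\end{lemma}

\begin{proof}
The matrix $\sum_d\Pi_d$ projects onto the $m$-periodic vectors, and $z_{j+m}(\xi)=\me^{-2\pi\mi\xi}z_j(\xi)$. The first sum is therefore $|1+\me^{-2\pi\mi\xi}|^2/4=\cos^2(\pi\xi)$. The projections in the second sum annihilate $\bz(n)$. This sum is thus at most $\|\bz(\xi)-\bz(n)\|^2\le16\pi^2|\xi-n|^2$, and we use $4|\xi-n|^2\le\sin^2(\pi\xi)$. The last claim follows because each $\pi_d$ is injective.
\end{proof}

\subsection{Upper bounds}

Let $\cP$ be the projection onto the component $o$ and let $\cP^\perp=\cI-\cP$. By \eqref{eq:energy}, $\cT$ is a contraction on $L^2((0,\infty)\times(0,1))^Q$. For $0<\rho<1$, the operator
\[
\cL_\rho=\cP(\cI-\rho\cT\cP^\perp)^{-1}\rho\cT\cP
\]
follows a signal from $o$ to its first return to $o$. A wave with a non-integer register may take wrong branches, and it may do so at any time during an arbitrarily long computation. The key point is that every such error is accompanied by a proportional loss.

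\begin{proposition}\label{prop:return}
If $\ell<\infty$, then $\sum_{k\ge0}\|\cL_\rho^k\|\le\Lambda$ for all $\rho\in(0,1)$.
\end{proposition}

\begin{proof}
For a path $\bq=(q_0,\dots,q_I)$ and $\xi_0\in\R$, set $\xi_{i+1}=r_{q_{i+1}}\xi_i$ and
\[
W(\bq,\xi_0)=\prod_{i<I}W_{q_{i+1}q_i}(\xi_i),\qquad r_\bq=\prod_{i=1}^Ir_{q_i}.
\]
For $k\ge1$, let $E_k$ be the set of paths that start at $o$ and end at their $k$-th return to $o$. Fix $\tau$ and multiply all signals by $\sqrt x$. This turns $L^2(\mathrm dx)$ into $L^2(\mathrm dx/x)$ and removes the factor $r_{q'}^{-1/2}$ from \eqref{eq:symbol}. Extending a signal $\gamma$ by zero to $x>0$, we find at this frequency
\[
|(\cL_\rho^k\gamma)(x)|\le\sum_{\bq\in E_k}W(\bq,\tau x/r_\bq)\,|\gamma(x/r_\bq)| .
\]
No path in $E_k$ is a proper final segment of another, and the row sums of $W$ are at most $1$. Following paths backwards, we get $\sum_{\bq\in E_k}W(\bq,\tau x/r_\bq)\le1$. The Cauchy--Schwarz inequality, the dilation invariance of $\mathrm dx/x$, and Plancherel's theorem give
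\begin{equation}\label{eq:schur}
\|\cL_\rho^k\|^2\le\sup_{\xi\in\R}\sum_{\bq\in E_k}W(\bq,\xi).
\end{equation}

We interpret the right-hand side as a probability. At $(q,\xi)$, a random process is \emph{absorbed} with probability $\sin^2(\pi\xi)$, and it draws the divisor $d$ with probability $w_d(\xi)$. After a draw, it moves to $(q',r_{q'}\xi)$ with $q'=\pi_d(q)$, or it stops if $q'$ is undefined. The sum in \eqref{eq:schur} is the probability of at least $k$ returns to $o$ when starting from $(o,\xi)$. In particular, $\|\cL_\rho\|\le1$.

Call a draw \emph{correct} if there is an integer $n$ with $|\xi-n|<1/(2H)$ and $d=\gcd(n,m)$, and call it \emph{faulty} otherwise. At every step, the probability of a faulty draw is at most $\kappa$ times the probability of absorption. If $\xi$ is that close to an integer, this is Lemma~\ref{lem:weights}. Otherwise, it follows from $\sin^2(\pi\xi)\ge H^{-2}$. Let $p$ be the probability that a faulty draw ever occurs. Summing over the time of the first faulty draw gives
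\[
p\le\kappa\,\Pr(\text{absorption without an earlier faulty draw})\le\kappa(1-p).
\]
Hence $p\le\kappa/(1+\kappa)$, regardless of the lengths of the paths.

Consider two consecutive correct draws, with nearest integers $n$ and $n'$, and write the multiplier between them as $r'/r''$ with positive integers $r',r''\le H$. Then $|r'n-r''n'|<(r'+r'')/(2H)\le1$, so $n'=(r'/r'')n$. The configurations at which consecutive correct draws are made therefore round to a run. If the process returned $\ell+1$ times without a faulty draw, this run would visit $o$ at least $\ell+1$ times, which is impossible. By \eqref{eq:schur},
\[
\|\cL_\rho^{\ell+1}\|\le\Big(\frac{\kappa}{1+\kappa}\Big)^{1/2}\le1-\frac1{2(1+\kappa)} .
\]
Summing the powers of $\cL_\rho$ in blocks of length $\ell+1$ yields the bound $\Lambda$ from \eqref{eq:Lambda}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ell<\infty$. Then $\cA^+$ generates a semigroup with $\|\cS^+(t)\|^2\le1+\Lambda^2$ for all $t\ge0$. If the automaton also has short excursions with constant $B$, then
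\[
\|\cS(4\Lambda^2t_0)\|\le\tfrac12,\qquad t_0=10+5B .
\]
\end{theorem}

\begin{proof}
Let $\bu_0\in D(\cA)$, and let $\bff$ be the output belonging to $\cS(t)\bu_0$. By Proposition~\ref{prop:gen}, $\bff(t,\cdot)$ is continuous and bounded in $L^2$, and it satisfies $\bff=\cT\bff+\bb$.

\emph{Step 1: Approximation of the output.} Set $\bff_\rho=(\cI-\rho\cT)^{-1}\bb$. Integrating \eqref{eq:energy} against $\me^{-t}$ shows that $\cT$ is also a contraction on the $L^2$ space with weight $\me^{-t}$, which contains $\bff$. It has no nonzero fixed vector there. Indeed, if $\cT\bg=\bg$, then \eqref{eq:energy} with $\bu_0=0$ forces the state to vanish, and hence also its inflow $\bg\otimes\be$. By the mean ergodic theorem,
\begin{equation}\label{eq:abel}
\bff_\rho=\bff-(1-\rho)\cT(\cI-\rho\cT)^{-1}\bff\longrightarrow\bff\qquad(\rho\uparrow1)
\end{equation}
in the weighted space, and thus in $\|\cdot\|_t$ for every finite $t$.

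\emph{Step 2: The marked component.} Let $\bh=(\cI-\rho\cT\cP^\perp)^{-1}\bb$. This is the output of the open network for the initial value $\bu_0$ and the input $\rho\cP^\perp\bh$. By \eqref{eq:energy}, we have $\|\bh\|^2\le\|\bu_0\|^2+\|\cP^\perp\bh\|^2$, that is, $\|\cP\bh\|\le\|\bu_0\|$. Moreover, $\cP\bff_\rho=\cP\bh+\cL_\rho\cP\bff_\rho$. Proposition~\ref{prop:return} and \eqref{eq:abel} give
\begin{equation}\label{eq:adm}
\|f_o\|_t\le\Lambda\|\bu_0\|\qquad\text{for all }t>0 .
\end{equation}

\emph{Step 3: Generation.} Solve the tap channel with inflow $f_o$ and an arbitrary initial value. By \eqref{eq:adm} and its energy balance, this extends by density to a strongly continuous semigroup with $\|\cS^+(t)\|^2\le1+\Lambda^2$. Integrating the equations and boundary conditions in time yields
\[
\int_0^t\cS^+(s)\bv\md s\in D(\cA^+),\qquad\cA^+\int_0^t\cS^+(s)\bv\md s=\cS^+(t)\bv-\bv .
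\]
This holds first if the part of $\bv$ outside the tap lies in $D(\cA)$, and then for all $\bv$, since $\cA^+$ is closed. Dividing by $t$ and letting $t\downarrow0$, we see that $\cA^+$ extends the generator of $\cS^+$. Small positive numbers lie in the resolvent sets of both operators, so they coincide.

\emph{Step 4: Decay.} Assume short excursions. The signal $\bb$ vanishes after time $5$, and the series
\[
\cP^\perp\bh=\sum_{k\ge0}(\rho\cP^\perp\cT)^k\cP^\perp\bb
\]
involves only paths that avoid $o$. Their total delay is at most $5B$. Thus the state $\bu'$ of the open network with initial value $\bu_0$ and input $\rho\cP^\perp\bh$ vanishes at time $t_0$.

Let $\bu_\rho$ be the state with initial value $\bu_0$ and input $\rho\bff_\rho$. The difference $\bu_\rho-\bu'$ has initial value zero, input $\rho\cP\bff_\rho+\rho\cP^\perp(\bff_\rho-\bh)$, and output $\bff_\rho-\bh$. Hence \eqref{eq:energy} gives $\|\bu_\rho(t_0)\|\le\|\cP\bff_\rho\|_{t_0}$. By \eqref{eq:energy} and \eqref{eq:abel}, we may let $\rho\uparrow1$ and obtain
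\[
\|\cS(t_0)\bu_0\|\le\|f_o\|_{t_0}.
\]
We apply this on $k$ consecutive intervals of length $t_0$. Since the semigroup is contractive, \eqref{eq:adm} implies
\[
k\|\cS(kt_0)\bu_0\|^2\le\sum_{i=1}^k\|\cS(it_0)\bu_0\|^2\le\Lambda^2\|\bu_0\|^2 .
\]
The choice $k=4\Lambda^2$ finishes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
If the automaton has a cycle, then $\|\cS(t)\|=1$ for all $t\ge0$. If it has a complete run with $k$ visits to $o$, and if $\cA^+$ generates a semigroup with constants $(M,\omega)$, then $M^2\ge k/5$.
\end{theorem}

\begin{proof}
Let $(q_i,n_i)$, $0\le i\le I$, be the cycle or the complete run. Take $\tau>4H\max_in_i$ and $0<\eta<1$, and choose $\varphi\in C_c^\infty(1,1+\eta)$ with $\|\varphi\|=1$. Define
\[
x_i=n_i/\tau,\qquad\varphi_i(x)=x_i^{-1/2}\varphi(x/x_i),\qquad g_q=\sum_{i:\,q_i=q}\varphi_i .
\]
For small $\eta$, the terms of each $g_q$ have disjoint supports.

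Let $\bv$ be the time-harmonic state of the links with input $\bg$, so that $(2\pi\mi\tau+\bc\cdot\nabla)v=0$ in each of their channels. A link $(r,\theta)$ whose rays stay inside $\Omega$ stores the energy $\theta\int x|\phi(x)|^2\md x$ for the input amplitude $\phi$. Hence
\begin{equation}\label{eq:size}
C^{-1}\tau^{-1}\le\|\bv\|^2\le C\tau^{-1}
\end{equation}
with $C$ independent of $\tau$ and $\eta$. For a cycle, we let the feed vanish. For a complete run, we will give it the outgoing amplitude $\varphi_0$.

On the support of $\varphi_i$, the register $\tau x$ tends uniformly to $n_i$ as $\eta\to0$. By \eqref{eq:symbol}, the signal $\varphi_i$ in state $q_i$ is mapped to the signal of the next configuration, up to an error that tends to zero in $L^2$. The image of the last signal of a complete run tends to zero. In both cases, the output $\bff$ therefore satisfies $\|\bff-\bg\|\to0$ as $\eta\to0$. The difference is supported in $[H^{-1}\min_ix_i,1/2]$.

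To restore the boundary conditions, we add a correction to the first channels of the first layer. It has the incoming amplitudes $(\bff-\bg)\otimes\be$ and decreases linearly to zero along each chord, so it changes no outgoing value. For fixed $\tau$, the chords involved have lengths bounded from below. The correction and its derivative along the chords thus tend to zero in $L^2$ as $\eta\to0$.

For a cycle, we have constructed elements of $D(\cA)$ that are bounded away from zero by \eqref{eq:size} and on which $2\pi\mi\tau-\cA$ tends to zero. Thus $2\pi\mi\tau$ lies in the spectrum of $\cA$. Spectral inclusion \cite[Ch.~2]{Paz83} gives $\|\cS(t)\|\ge1$.

For a complete run, it remains to define the feed and the tap. Choose $\chi\in C_c^\infty([0,\infty))$ with $\chi(0)=1$ and $\|\chi-\chi'\|^2\le5/2$. A suitable cutoff of $\me^{-y}$ has this property, since $\me^{-y}$ gives the value $2$. Let $s=\sigma+2\pi\mi\tau$ with $\sigma>\max\{\omega,0\}$ so large that $\chi(\sigma y)=0$ for $y\ge1/2$. At the point $(x+y,y)\in\Omega$, set
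\[
u_{\mathrm{feed}}=\varphi_0(x)\,\me^{2\pi\mi\tau y}\chi(\sigma y),\qquad u_{\mathrm{tap}}=f_o(x)\,\me^{-sy},
\]
where both are zero for $x\le0$. Together with the corrected $\bv$, this defines $\bu\in D(\cA^+)$.

The residual $(s-\cA^+)\bu$ vanishes in the tap and has squared norm at most $5\sigma/2$ in the feed. In the links, it equals $\sigma\bv$ up to the contribution of the correction. On the other hand,
\[
\|\bu\|^2\ge\|u_{\mathrm{tap}}\|^2\ge\frac{1-\me^{-\sigma}}{2\sigma}\|f_o\|^2,
\]
and $\|f_o\|^2\to k$ as $\eta\to0$. We insert these estimates into the resolvent bound $(\sigma-\omega)\|\bu\|\le M\|(s-\cA^+)\bu\|$. Letting first $\eta\to0$ and then $\tau\to\infty$, and using \eqref{eq:size}, we get
\[
(\sigma-\omega)^2\,\frac{1-\me^{-\sigma}}{2\sigma}\,k\le\frac{5\sigma}{2}M^2 .
\]
The limit $\sigma\to\infty$ gives $k\le5M^2$.
\end{proof}

\begin{remark}
The functions in this proof are smooth and vanish near the four corners. The lower bound on $M$ thus holds for every generator that agrees with $\cA^+$ on such functions in $D(\cA^+)$. The ill-posedness below cannot be removed by a different condition at the corners.
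\end{remark}

\section{Undecidable examples}\label{sec:examples}

We now construct the three families in Theorem~\ref{thm:main}. They are built from the same kind of counter program, which we describe first.

\subsection{Reversible programs}

A \emph{program} with $k$ counters in $\N$ is a finite directed graph in which each edge carries a test or an update. A \emph{test} is a collection of subsets of $\{1,\dots,k\}$. It is enabled if the set of vanishing counters belongs to the collection. An \emph{update} adds $1$ or $-1$ to one counter. It is enabled unless it would decrease a vanishing counter. An execution follows enabled edges.

A program is \emph{deterministic} if any two edges that leave the same vertex are disjoint tests. It is \emph{reversible} if the same also holds for edges that enter the same vertex. The next lemma is due to Minsky \cite{Min67} and Morita \cite{Mor96}, following Bennett \cite{Ben73}. We include the passage to reversible programs for completeness.

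\begin{lemma}\label{lem:rev}
Let $U\subseteq\N^2$ be computably enumerable. There is a reversible program with a vertex $\alpha$ without incoming edges and a vertex $\beta$ without outgoing edges such that the execution from $\alpha$ with counters $(j,a,0,\dots,0)$ reaches $\beta$ if and only if $(j,a)\in U$.
\end{lemma}

\begin{proof}
A deterministic program with these properties exists by \cite{Min67}. By inserting tests that are always enabled, we can arrange that every vertex $q$ with several incoming edges has exactly two, and that these are such tests, coming from vertices $q_0,q_1$ without other outgoing edges. Add two counters $\lambda,\mu$. Replace each of these pairs of edges by the following graph, where $i\in\{0,1\}$ and all intermediate vertices are new:
\begin{gather*}
q_i\xrightarrow{\mu=0}s_i,\qquad
s_i\xrightarrow{\lambda>0}\cdot\xrightarrow{\lambda-1}\cdot\xrightarrow{\mu+1}\cdot\xrightarrow{\mu>0}s_i,\qquad
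s_i\xrightarrow{\lambda=0}s_i',\\
s_0'\xrightarrow{\mu>0}\cdot\xrightarrow{\mu-1}\cdot\xrightarrow{\lambda+1}\cdot\xrightarrow{\lambda>0}s_1'
\xrightarrow{\lambda+1}\cdot\xrightarrow{\lambda>0}s_0',\qquad
s_0'\xrightarrow{\mu=0}q .
\end{gather*}
The new program is reversible. From $q_i$ with $(\lambda,\mu)=(n,0)$, it reaches $q$ with $(\lambda,\mu)=(2n+i,0)$ and leaves the other counters unchanged.
\end{proof}

Take this program and a mirror copy, with vertices $\bar q$, in which all edges are reversed and all updates are negated. The copy is reversible and undoes the executions of the original. For a parameter $a\in\N$, connect the two as
\begin{equation}\label{eq:chain}
o_1\xrightarrow{\ +a\ }\alpha\ \cdots\ \beta\longrightarrow\bar\beta\ \cdots\ \bar\alpha\xrightarrow{\ -a\ }o_2 .
\end{equation}
The three new edges are always enabled. The outer ones add $\pm a$ to the second counter, and the middle one changes nothing. The execution from $o_1$ with counters $(j,0,\dots,0)$ reaches $o_2$ if and only if $(j,a)\in U$. In that case, it arrives with the same counters.

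Below, we complete \eqref{eq:chain} to a reversible graph whose vertex set $Q$ contains $\iota$ and $o$. We convert it into an automaton as follows. Choose squares $p_0,\dots,p_k$ of distinct odd primes with $p_0\ge2p_i$ for $i\ge1$, and set
\[
m=2p_0p_1\cdots p_k .
\]
For $n\ne0$ and $i\ge1$, the $i$-th counter is the exponent of the largest power of $p_i$ that divides $n$. We call the corresponding exponent for $p_0$ the \emph{fuel}.

If $d$ is odd and divisible by $p_0$, let $\pi_d(q)$ be the end of the edge from $q$ that is enabled when $\{i\ge1\mid p_i\nmid d\}$ is the set of vanishing counters, if there is such an edge. For all other $d$, including $d=m$, the map $\pi_d$ is nowhere defined. Reversibility makes each $\pi_d$ injective. It also ensures that a vertex entered by an update has no other incoming edge. If the edge entering $q$ adds $v$ to counter $i$, we set $\tilde r_q=p_i^{v}$, and for all other vertices we set $\tilde r_q=1$.

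Each multiplier $r_q$ will be one of $\tilde r_q/p_0$, $\tilde r_q$, and $\tilde r_qp_0$. With any such choice, every run of the automaton follows an execution of the program. Conversely, a run with odd $n$ follows the execution for as long as its fuel is positive. The parameter $a$ affects only $r_\alpha$ and $r_{o_2}$. By \eqref{eq:count}, the number of equations is bounded independently of $a$.

\subsection{Existence of the semigroup}\label{subsec:exist}

\paragraph{Setup}
Suppose that $U$ has the form $\{(j,a)\mid j<J(a)\}$ with $J(a)\in\N\cup\{\infty\}$. Complete \eqref{eq:chain} with the following edges:
\begin{itemize}
\item $\iota\to o$ tests that all counters vanish;
\item $o\to o_1$ tests that all counters except possibly the first vanish;
\item $o_2\to o_3$ increases the first counter by one;
\item $o_3\to o$ tests that the first counter is positive.
\end{itemize}
The two tests entering $o$ are disjoint, so the graph is reversible. Set $r_q=\tilde r_q/p_0$ for all $q$.

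\paragraph{Semigroup properties}
A run that leaves $o$ with first counter $j$ can return only if $j<J(a)$, and it then returns with $j+1$. Hence $\ell\le J(a)+1$.

The run from $(\iota,p_0^I)$ loses one unit of fuel in each step. It follows the execution with zero initial counters until no edge is enabled or the fuel is exhausted, and it is then complete. For any finite $j\le J(a)$, it visits $o$ at least $j+1$ times if $I$ is large enough. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give
\begin{equation}\label{eq:dichotomy}
\cA^+\text{ generates a semigroup}\iff J(a)<\infty .
\end{equation}
In that case, the semigroup is bounded, and every pair $(M,\omega)$ satisfies
\begin{equation}\label{eq:Mlower}
M^2\ge\tfrac15\,(J(a)+1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Let $(j,a)\in U$ if machine $a$ halts on each of the inputs $0,\dots,j$. This set is computably enumerable. Moreover, $J(a)$ is the least input on which the machine does not halt, or $\infty$ if there is none. The claim follows from \eqref{eq:dichotomy}.
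\end{proof}

\subsection{The scaling factor}

We keep the setup of Section~\ref{subsec:exist} and change only the set $U$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
Let $(j,a)\in U$ if machine $a$ halts on input $0$ and takes more than $j$ steps to do so. This set is computably enumerable. We have $J(a)=T$ if the machine halts after $T$ steps, and $J(a)=0$ if it never halts. In both cases $J(a)$ is finite, and \eqref{eq:dichotomy} and \eqref{eq:Mlower} give the claim.
\end{proof}

\begin{remark}
These generators have no spectrum at all. Along every path, visits to $\alpha$ and $o_2$ alternate, so the positions satisfy $x_i\le p_2^a2^{-i}$. The total delay is thus bounded, and by \eqref{eq:abel} the semigroup vanishes after a finite time. The eigenvalues of the PDE therefore carry no information about $M$.
\end{remark}

\subsection{The growth bound}

\paragraph{Setup}
Let $(j,a)\in U$ if machine $a$ halts on input $0$. Complete \eqref{eq:chain} with an edge $o\to o_1$ that tests that all counters vanish, an edge $o_2\to o$ that is always enabled, and an isolated vertex $\iota$. This time, the mirror copy restores the fuel:
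\[
r_q=\begin{cases}
\tilde r_q/p_0&\text{if $q$ belongs to the original program},\\
\tilde r_q\,p_0&\text{if $q$ belongs to the mirror copy},\\
\tilde r_q&\text{if }q\in\{\iota,o,o_1,o_2\}.
\end{cases}
\]

\paragraph{Semigroup properties}
We use the network without the tap, which generates a contraction semigroup by Proposition~\ref{prop:gen}. Apart from the isolated vertex, a path that avoids $o$ meets $o_1$, the original program, the mirror copy, and $o_2$ at most in this order. Each step within the original program at least halves the position, and each step within the copy at least doubles it. Positions in $(0,1)$ thus sum to at most $2$ in each of these two parts. The automaton has short excursions with $B=6$, so $t_0=40$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(iii)]
Suppose that the machine halts. For large $I$, the run from $(o,p_0^I)$ passes through \eqref{eq:chain} and makes equally many visits to the original program and to the copy. It returns to $(o,p_0^I)$ and hence gives a cycle. By Theorem~\ref{thm:lower}, $\|\cS(t)\|=1$ for all $t\ge0$.

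Suppose that the machine does not halt. Then no run returns to $o$, so $\ell=1$. Theorem~\ref{thm:upper} gives $\|\cS(t_*)\|\le1/2$ for
\[
t_*=4\cdot\big(4(1+\kappa)\big)^2\cdot40 .
\]
The integer $t_*$ can be computed from $a$ without knowing which case occurs. Multiplying all velocities by $t_*$ and keeping the matrices $K_\Gamma$ replaces $\cS(t)$ by $\cS(t_*t)$, which proves (iii).

Finally, we take for $N_0$ the largest of the three bounds \eqref{eq:count}.
\end{proof}

\section{Discussion}

We proved that the existence of the semigroup, an upper bound for its scaling factor, and its exponential stability are all beyond algorithmic certification. This holds for symmetric hyperbolic systems with constant coefficients in two space dimensions. We close with the consequences and limitations of these results.

Firstly, the estimate \eqref{eq:cert} remains valid, and so does the limit theorem of \cite{HilU25}. What is impossible is a general rule that tells us when a discretization is fine enough for its constants to be trusted. The a priori knowledge assumed in \cite{HilU22} therefore cannot be replaced in general by computation. By Corollary~\ref{cor:main}\,(b), changing the formula of the certificate does not help as long as it uses only the $L^2$ norms of the residuals. Certificates that use stronger norms or further information about the approximation are not excluded.

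Secondly, the construction relies on reflections without loss and on exact relations between the velocities. If the network is closed by $\bg=\rho\bff$ with $\rho<1$, then \eqref{eq:energy} gives $(1-\rho^2)\|\bff\|_t^2\le\|\bu_0\|^2$ and thus an explicit $M$. Verifiable structure, such as a strict dissipation margin, remains a practical route to certificates.

Thirdly, our notion of well-posedness is the generation of a semigroup on $L^2$, which is what \eqref{eq:cert} needs. The theory of Kreiss and Osher also estimates boundary traces for inhomogeneous boundary data. We do not determine whether the validity of those estimates is decidable. Our systems are not strictly hyperbolic, and we have made no attempt to minimize $N_0$. The results thus make no claim about a single wave or Klein--Gordon equation.

Finally, Corollary~\ref{cor:main}\,(c) rules out convergent guaranteed upper bounds for the growth bound. It remains open whether the growth bound of an advection system can be obtained as the limit of a computable sequence that comes without such a guarantee.

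\end{document}
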